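# Optimality of speed oscillations in long races with energy recreation and bounded variations of the force

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aftalion and Bonnans added to Keller's model of running a recreation of energy during decelerations and a bound on the derivative of the force. Their simulations suggested that the optimal control is bang-bang and nearly periodic. We study both questions for long races, with an anaerobic reserve proportional to the duration. For any smooth increasing drag and convex recreation, we rearrange every stationary strategy, without loss, into constant speeds and trapezoidal force cycles. For linear drag and a recreation of order β<4 in the deceleration, we deduce that optimal long races are exactly bang-bang, apart from plateaus at the force bounds, with finitely many switches in a fixed cyclic order. This holds wherever the limiting reserve is positive and the limiting pace stays strictly between an explicit threshold and the top speed. The exponent 4 is sharp for the superiority of oscillations over constant speed. If moreover the rate bound is symmetric and the optimal cycle avoids the force bounds, optimal races converge uniformly, away from the start and the finish, to a triangular cycle whose period is explicit and independent of the pace. When a force bound is reached, the limiting patterns are built from optimal cycles, whose uniqueness we do not prove.

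**Key-words:** Running race, energy recreation, optimal control, bang-bang control, state constraint, periodic turnpike, rearrangement.

## 1 Introduction

Whether a runner should hold a steady speed is a basic question about pacing. In Keller's model [10] the answer is yes, except at the start and at the finish, as was proved by Aftalion and Bonnans [2]. To account for measured variations of speed, the same authors introduced a model with three further ingredients:

1. the oxygen uptake depends on the remaining anaerobic energy,
2. energy is recreated when the runner slows down,
3. the derivative of the propulsive force is bounded.

The speed oscillates in their simulations. They expected the optimal control to be bang-bang [2, section 3.4], and they observed that the middle of the race resembles the solution of a periodic problem [2, section 2.5]. To our knowledge, neither property has been proved. The problem is not convex, it has state constraints, and the number of switches is unbounded as the race gets longer.

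Later analyses of running [1, 3, 13] leave out the recreation term, and the turnpikes found in [3, 13] have constant speed. For vehicles, periodic operation is known to improve on steady cruise in some models [9], and the effect of a penalty on the jerk is studied by linearization in [15]. The closest global results concern averaged problems in the plane. There, some periodic or stationary solution is optimal [5, 11], and under one averaged constraint an alternation between two such solutions is optimal [7]. These theorems do not identify the cycle, describe all optimal strategies, or give the arcs of a finite race.

In this paper, we prove that

- in the long run, only constant speeds and a two-parameter family of trapezoidal cycles are needed (Theorem 3.1),
- where such cycles are strictly better than constant speeds and the reserve is positive, every sufficiently long optimal race is exactly a finite succession of maximal rises and falls of the force, with possible plateaus at its bounds (Theorem 3.2),
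- this is the case for the linear drag and quadratic recreation of [2], at all paces between an explicit threshold and the top speed, whereas a weak recreation of order four or more leaves constant speed optimal (Theorem 3.3),
- for linear drag, power-law recreation and a symmetric rate bound, if the best oscillation saves energy and avoids the force bounds, then optimal races follow one explicit cycle around an explicit mean speed (Theorem 3.4).

The main tool is a rearrangement that keeps the distribution of the speed and increases the recreation. It combines two older ideas: the comparison of derivatives at equal values of a function, used for Landau–Kolmogorov inequalities [6], and the construction of cycles from level crossings, used in fatigue analysis [12]. The limit of long races is a standard averaging [8], which we describe by measures on patterns as in [4]. To come back to the finite race, we show that one nearly optimal oscillation determines the Pontryagin multipliers, and that these multipliers dictate the order of the arcs.

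The paper is organized as follows. Section 2 presents the competing strategies. Section 3 contains the results and their proofs, and section 4 concludes. Two auxiliary arguments are given in the appendices.

## 2 Presentation of the strategies

In this section the drag is linear. The speed $v$, the force $f$ and the anaerobic energy $e$ satisfy
$$\dot v=a:=f-v/\tau,\qquad \dot e=\sigma(e)+\eta(a)-fv,\qquad |\dot f|\le C,\qquad 0\le f\le f_M .$$
Here $\sigma$ is the oxygen uptake, and the recreation $\eta$ vanishes for $a\ge0$. The choice in [2] is $\eta(a)=c\,a_-^2$, where $a_-=\max(-a,0)$.

The derivative of $e+v^2/2$ is $\sigma(e)-(v^2/\tau-\eta(a))$. We call the mean of $v^2/\tau-\eta(a)$ the *net power*. At mean speed $w$, it equals $w^2/\tau$ minus the *saving*
$$\langle\eta(a)\rangle-\operatorname{Var}(v)/\tau .$$

### 2.1 First strategy: constant speed

The saving is zero. An oscillation of small period $\varepsilon$ can have accelerations of order $\varepsilon$ and a variance of order $\varepsilon^4$. This is the origin of the exponent 4 below.

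### 2.2 Second strategy: a triangular force

Let $f$ be the triangular wave of mean $w/\tau$, slopes $\pm C$ and period $4\tau\ell$. It respects the force bounds when
$$C\tau^2\ell\le w\le \tau f_M-C\tau^2\ell. \tag{1}$$
On a rising part, write $f=w/\tau+C\tau r$ with $|r|\le\ell$. The periodic solution has $a=C\tau u$, where $u=1-\exp(-r)/\cosh\ell$. Thus $u$ goes from $-\tanh\ell$ to $\tanh\ell$, and $dr=du/(1-u)$. On a falling part the signs are reversed. Hence, for any continuous $\Phi$,
$$\langle\Phi(a)\rangle=\frac1{2\ell}\int_0^\ell\big[\Phi(C\tau\tanh r)+\Phi(-C\tau\tanh r)\big]\,dr .$$
Since $\langle va\rangle=0$, we have $\operatorname{Var}(f)=\operatorname{Var}(v)/\tau^2+\langle a^2\rangle$. The saving is therefore
$$S(\ell)=\frac1\ell\int_0^\ell G(r)\,dr,\qquad G(r)=\tfrac12\eta(-C\tau\tanh r)-C^2\tau^3(r^2-\tanh^2r). \tag{2}$$
It does not depend on $w$. For $\eta=c\,a_-^2$,
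$$S(\ell)=C^2\tau^3\Big[\Big(1+\frac c{2\tau}\Big)\Big(1-\frac{\tanh\ell}\ell\Big)-\frac{\ell^2}3\Big],$$
and the best value of $\ell$ solves
$$3\Big(2+\frac c\tau\Big)\Big(\tanh\ell-\frac{\ell}{\cosh^2\ell}\Big)=4\ell^3. \tag{3}$$

### 2.3 Third strategy: plateaus at maximal force

At a fast pace, (1) fails. Let the force fall from $f_M$ for a time $\tau B$, rise for the same time, and stay at $f_M$ until the end of a period $\tau\vartheta$, where $\vartheta\ge2B$. Integrating $\dot a=\dot f-a/\tau$ shows that the largest deceleration is $C\tau b$, with
$$b=\sinh B-(\cosh B-1)\coth(\vartheta/2).$$
The mean speed is $w=\tau f_M-C\tau^2B^2/\vartheta$. For $\eta=c\,a_-^2$ the net power is
$$(2w-\tau f_M)f_M+\frac{2C^2\tau^3}{\vartheta}\Big[\frac{B^3}3+\sinh B-B-b(\cosh B-1)-\frac c\tau(\operatorname{artanh}b-b)\Big].$$

The following values are an illustration and are not used in the proofs. Take the data of the periodic problem in [2]: $f_M=9$, $c=10$, $C=1$ and net power $41.56+16.36$. Take also Keller's value $\tau=0.892$. The best such cycle has $B\approx2.5$ and $\vartheta\approx6.5$, hence a period of about $5.8$ s and a force between about $6.8$ and $9$. The simulations in [2] give $5.79$ s and the same range of forces.

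## 3 Mathematical analysis

### 3.1 Statement of the model

We consider
$$\dot v=a:=f-\phi(v),\qquad \dot f=g,\qquad \dot e=\sigma(e)+\eta(a)-fv,$$
$$0\le f\le f_M,\qquad g_m\le g\le g_M,\qquad e\ge0,$$
where $g_m<0<g_M$. The drag $\phi$ is $C^2$, with $\phi(0)=0$, $\phi'>0$ and $\phi(v_M)=f_M$. We extend it outside $[0,v_M]$ with $\phi'$ between two positive constants. The recreation $\eta$ is convex, $C^1$, and zero on $\mathbb R_+$. With $P(v)=v\phi(v)$,
$$\frac d{dt}\Big(e+\frac{v^2}2\Big)=\sigma(e)-P(v)+\eta(a). \tag{4}$$

For a race of duration $T$ we take
$$v(0)=0,\qquad f(0)\text{ free},\qquad e(0)=E^0T,\qquad \sigma(e)=\Sigma(e/T),$$
where $E^0>0$ and $\Sigma\ge0$ is bounded and Lipschitz. This includes the piecewise linear uptake of [2], which is a function of $e/e(0)$. An *optimal race* maximizes $\int_0^Tv\,dt$. It exists by Ascoli's theorem.

**Strategies and prices.** A *trajectory* is a solution $z=(v,f)$ of the first two equations, with values in $[0,v_M]\times[0,f_M]$ and with $g_m\le g\le g_M$. The trajectories defined on $\mathbb R$ form a compact space for locally uniform convergence. A *stationary strategy* is a shift-invariant probability $\nu$ on this space, and $\langle\Phi\rangle_\nu$ is the expectation of $\Phi(v(0),a(0))$. Every periodic trajectory defines such a strategy. Set
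$$\Pi(w)=\min\{\langle P-\eta\rangle_\nu:\ \langle v\rangle_\nu=w\},\qquad 0\le w\le v_M .$$
This function is convex and lower semicontinuous, hence continuous. Also $\Pi\le P$, with equality at $0$ and $v_M$.

A *price at $w$* is a pair $(\mu,h)$ such that $u\mapsto\mu u+h$ supports $\Pi$ at $w$. We then write
$$q(v)=P(v)-\mu v-h,\qquad L=q(v)-\eta(a),\qquad \kappa=\min_{[0,v_M]}q\ge0 .$$
Every stationary strategy has $\langle L\rangle\ge0$, and we call it *optimal* for the price if $\langle L\rangle=0$. The price is *strict* if $\kappa>0$, that is, if no constant speed is optimal. Let $\mathcal O$ be the set of those $w\in(0,v_M)$ at which all prices are strict.

**Arcs.** A *rise* (resp. *fall*) is a maximal arc with $g=g_M$ (resp. $g=g_m$). Both are called *ramps*. A *plateau* is a maximal arc with $f=0$ or $f=f_M$. A trajectory is *alternating* on an interval if it consists there of locally finitely many arcs in the cyclic order

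> rise, plateau at $f_M$, fall, plateau at $0$,

where plateaus may be absent, and if $a$ changes sign inside each complete ramp.

A *stroke* is a bounded maximal time interval on which $a\neq0$. Its *range* is the interval $(x,y)$ of speeds that it covers. For $0<x<y<v_M$, the *fastest stroke* from $x$ to $y$ leaves $(x,\phi(x))$ with $g=g_M$, stays at $f_M$ if necessary, and reaches $(y,\phi(y))$ with $g=g_m$. The fastest stroke from $y$ to $x$ is defined symmetrically (see Appendix A). Together they form the *cycle* $\Gamma(x,y)$, of period $\Theta(x,y)$.

A *pattern* of a price is a two-sided infinite succession of fastest strokes, alternately accelerating and decelerating, in which every ramp is a ramp of an optimal cycle.

### 3.2 Main results

**Theorem 3.1.** (i) *For every stationary strategy $\nu$ there is a mixture $\tilde\nu$ of cycles and constant speeds that has the same law of $v$ and satisfies $\langle\eta\rangle_{\tilde\nu}\ge\langle\eta\rangle_\nu$.*

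(ii) *For $0<w<v_M$, the value $\Pi(w)$ is attained by a mixture of at most two cycles or constant speeds.*

(iii) *Every strategy that is optimal for a strict price is carried by patterns. On any time interval where $0<f<f_M$, a pattern follows a single optimal cycle. In particular, patterns are periodic if the optimal cycle is unique, or if no optimal cycle reaches a force bound.*

Long races are governed by the *averaged problem*
$$\operatorname{Max}\int_0^1w(s)\,ds;\qquad E'=\Sigma(E)-\Pi(w),\quad E(0)=E^0,\quad E\ge0,\quad 0\le w\le v_M. \tag{5}$$

**Theorem 3.2.** *Let $(z_n,e_n)$ be optimal races with durations $T_n\to\infty$. Along a subsequence the following hold.*

(i) *$e_n(T_n\cdot)/T_n\to E$ uniformly and $v_n(T_n\cdot)\to w$ weakly, where $(E,w)$ solves* (5).

(ii) *For $s$ uniform in $[0,1]$, the law of $(s,z_n(T_ns+\cdot))$ converges to $ds\,\nu_s(dz)$. For a.e. $s$, $\nu_s$ is a stationary strategy attaining $\Pi(w(s))$.*

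(iii) *Let $0\le s_1<s_2\le1$. Assume that $E>0$ on $[s_1,s_2)$ and that $w(s)$ lies in a compact subset of $\mathcal O$ for a.e. $s\in[s_1,s_2]$. Let $I_n$ run from $s_1T_n$ to the first later time at which $e_n=0$ or $t=s_2T_n$.*

*Then, for large $n$, the race is alternating on $I_n$, with finitely many arcs. There is $\delta>0$, independent of $n$, such that, apart from the first three and last three arcs, each arc lasts at most $1/\delta$ and each ramp extends for at least $\delta$ on both sides of its zero of $a$. For a.e. $s\in[s_1,s_2]$, $\nu_s$ is carried by patterns.*

The alternation in (iii) is exact: the finite race has neither singular arcs nor chattering on $I_n$. The next result says when the hypothesis on $w$ holds.

**Theorem 3.3.** (i) *If $\limsup_{\alpha\downarrow0}\eta(-\alpha)/\alpha^4=\infty$, then $\Pi<P$ on $(0,v_M)$. If in addition $\phi(v)=v/\tau$, then $\mathcal O$ contains every $w\in(0,v_M)$ with $\Pi(w)>0$.*

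(ii) *Assume that*
$$\phi(v)=v/\tau,\qquad g_M=-g_m=C,\qquad \eta(a)=c\,a_-^\beta,\qquad c>0,\ \beta>1. \tag{6}$$
*There is a threshold $c_\beta$, equal to $0$ for $\beta<4$, equal to $4/(3C^2\tau)$ for $\beta=4$, and positive for $\beta>4$, with the following properties. If $c\le c_\beta$, then $\Pi=P$. If $c>c_\beta$, then the function $S$ in* (2) *has a unique maximizer $\ell^*$, with $S^*:=S(\ell^*)>0$, and*
$$\Pi(w)\ge w^2/\tau-S^*\qquad\text{for all }w. \tag{7}$$
*If $w$ satisfies* (1) *strictly for $\ell=\ell^*$, then equality holds in* (7), *$w\in\mathcal O$, and the triangular cycle of mean speed $w$ and period $4\tau\ell^*$ is the only strategy attaining $\Pi(w)$.*

Under (6) with $\beta<4$, we thus have $\mathcal O\supset(\sqrt{\tau S^*},v_M)$, whether or not the force bounds are reached. The same holds for asymmetric rate bounds, with $C=\max(g_M,-g_m)$, since tightening a bound increases $\Pi$. For the data of section 2.3, this interval is about $(1.15,\,8.03)$ m/s, and (1) reads approximately $1.6\le w\le6.4$.

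To describe the whole race, assume (6) with $c>c_\beta$, and assume that $\Sigma$ equals its supremum on a subinterval of $[0,E^0]$ of positive length, as in [2]. For $v_0>\sqrt{\tau(\sup\Sigma+S^*)}$ set
$$W(E)=v_0+\sqrt{v_0^2-\tau(\Sigma(E)+S^*)} .$$
The integral $\int_0^{E^0}\frac{\tau\,dE}{2W(W-v_0)}$ decreases from $\infty$ to $0$ as $v_0$ increases. Fix $v_0$ so that it equals $1$.

**Theorem 3.4.** *Under these assumptions, suppose that $W(E)$ satisfies* (1) *strictly for $\ell=\ell^*$ and all $E\in[0,E^0]$. Then* (5) *has a unique solution, given by $w(s)=W(E(s))$. For every $\varepsilon>0$ and all large $T$, every optimal race has the following properties.*

(i) *It is alternating, with finitely many arcs, from the start until the energy first vanishes or the race ends.*

(ii) *For every $t\in[\varepsilon T,(1-\varepsilon)T]$, its restriction to $[t-1/\varepsilon,t+1/\varepsilon]$ is uniformly within $\varepsilon$ of a time shift of the triangular cycle of mean speed $w(t/T)$ and period $4\tau\ell^*$.*

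In this regime the oscillations act as an additional oxygen uptake $S^*$. For constant $\sigma$, the limiting pace is $\sqrt{\tau(\sigma+S^*+E^0)}$. For $\beta=2$, equation (3) shows that the period depends only on $c$ and $\tau$. The pace is highest where the uptake is lowest, as was found in [1] without recreation.

Parts (i) and (ii) of Theorem 3.2 are proved in Appendix B. The other proofs follow.

### 3.3 Rearrangement into cycles

Let $A^\pm(v;x,y)$ be the modulus of the acceleration at speed $v$ on the two fastest strokes of range $(x,y)$, extended by $0$ outside $(x,y)$. By Lemma A.1, every stroke of that range has $|a|\le A^\pm$. Moreover, for $\alpha>0$, the set $\{(x,y):A^\pm(v;x,y)>\alpha\}$ is empty or is a quadrant $\{x<X,\ y>Y\}$.

*Proof of Theorem 3.1(i) and (ii).* By Poincaré recurrence, almost surely every component of $\{a\ne0\}$ is bounded and has a range with $0<x<y<v_M$. Let $m^+$ (resp. $m^-$) be the measure that gives to a set of accelerating (resp. decelerating) strokes the expected number of them starting in $[0,1)$. Write $\alpha_\gamma(v)$ for $|a|$ at speed $v$ on the stroke $\gamma$. By stationarity and $dt=dv/|a|$,
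$$\langle\Phi\,1_{\pm a>0}\rangle_\nu=\int\!\!\int_{x_\gamma}^{y_\gamma}\frac{\Phi(v,\pm\alpha_\gamma(v))}{\alpha_\gamma(v)}\,dv\;m^\pm(d\gamma). \tag{8}$$

The crossing rates $\rho^\pm(v)=m^\pm\{x<v<y\}$ are lower semicontinuous, and they are integrable by (8). Since $\langle\psi(v)a\rangle_\nu=0$ for all continuous $\psi$, they coincide a.e. Call their common value $\rho$.

For $\theta>0$, let $O_\theta$ be the largest open set on which $\rho>\theta$ a.e. It contains $\{\rho^\pm>\theta\}$ and differs from these sets by null sets. Define a measure on ranges by
$$\tilde m=\int_0^\infty\ \sum_{(x,y)\text{ component of }O_\theta}\delta_{(x,y)}\ d\theta .$$
By Fubini's theorem, $\tilde m\{x<v<y\}=\rho(v)$ for a.e. $v$.

Let $X\le Y$. If $\theta<m^\pm\{x<X,y>Y\}$, then $\rho^\pm>\theta$ on $[X,Y]$, so $[X,Y]\subset O_\theta$. Hence
$$m^\pm\{x<X,\ y>Y\}\le\tilde m\{x<X,\ y>Y\}. \tag{9}$$
With Lemma A.1, this gives for a.e. $v$ and all $\alpha\ge0$
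$$m^\pm\{\alpha_\gamma(v)>\alpha\}\le m^\pm\{A^\pm(v;x,y)>\alpha\}\le\tilde m\{A^\pm(v;x,y)>\alpha\}, \tag{10}$$
and the three terms equal $\rho(v)$ at $\alpha=0$. Consequently, if $\Phi$ is bounded and both functions $\alpha\mapsto\Phi(v,\pm\alpha)/\alpha$ are nonincreasing, then
$$\langle\Phi\,1_{a\neq0}\rangle_\nu\ge\int\Big(\oint_{\Gamma(x,y)}\Phi\,dt\Big)\,d\tilde m. \tag{11}$$

We first use this with $\Phi=1$, and get $\int\Theta\,d\tilde m\le1$. So all the integrals converge. Also, $\tilde m$ does not charge $x=0$ or $y=v_M$, where $\Theta=\infty$.

Mix the strategies $\Gamma(x,y)$ with weight $\Theta\,d\tilde m$. By (11) with $\Phi=\psi(v)\ge0$, the law of $v$ under $\nu$ exceeds that of this mixture by a nonnegative measure $\xi$. Adding constant speeds with law $\xi$ defines $\tilde\nu$. By convexity, $\Phi=-\eta$ is allowed in (11), and (i) follows.

If $\nu$ attains $\Pi(w)$, then $\tilde\nu$ is optimal for any price at $w$, and so are almost all its components. Mixing one of mean speed at most $w$ with one of mean speed at least $w$ proves (ii). □

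**Lemma 3.5.** *For a strict price, the cycles with $\langle L\rangle\le\kappa/2$ form a compact subset of $\{0<x<y<v_M\}$.*

*Proof.* Such a cycle has $\langle\eta\rangle\ge\kappa/2$. Thus $\max|a|$ is bounded below, and so is $y-x$, because $a$ is uniformly Lipschitz. For some constant $K$ we have $\eta(a)\le Ka_-$, so $\langle\eta\rangle\le K(y-x)/\Theta$. Hence $\Theta$ is bounded, and Lemma A.1(iii) concludes. □

### 3.4 Optimality conditions

We use the maximum principle with state constraints and Lipschitz data [14, Chapter 9]. A local minimizer of an autonomous problem with fixed end points has a nonnegative cost multiplier, a costate of bounded variation, and nonnegative measures carried by the contact sets, not all zero. The costate equation holds with generalized gradients, and the control minimizes the Hamiltonian. The Hamiltonian is a.e. equal to a constant, which is $0$ if the duration is free.

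Apply this to an optimal race on a compact interval where $e>0$, with state $(v,f,e+v^2/2)$. Denote the last costate by $-\lambda$, so that
$$H=-p_0v+p_va+p_fg+\lambda\big(P(v)-\sigma(e)-\eta(a)\big).$$
Then $\dot\lambda=-\lambda\zeta$, where $|\zeta|\le\operatorname{Lip}(\Sigma)/T$. Put
$$Q=\lambda(P(v)-\sigma(e))-p_0v-H,\qquad R=\lambda P'(v)-p_0+\lambda v\zeta .$$
With measures $\omega_M$ and $\omega_0$ carried by $\{f=f_M\}$ and $\{f=0\}$, the remaining conditions are
$$\dot p_v=\phi'(v)\big(p_v-\lambda\eta'(a)\big)-R,\qquad dp_f=-\big(p_v-\lambda\eta'(a)\big)dt-d\omega_M+d\omega_0, \tag{12}$$
$$p_fg=\min(p_fg_m,p_fg_M),\qquad Q-\lambda\eta(a)+p_va+p_fg=0\quad\text{a.e.} \tag{13}$$

We also use (12)–(13) with *frozen data* $\pi=(\lambda,p_0,k)\in\mathbb R^3$, meaning that
$$Q=\lambda P(v)-p_0v-k,\qquad R=\lambda P'(v)-p_0 .$$
A price corresponds to $\pi^*=(1,\mu,h)$, for which $Q=q(v)$.

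**Lemma 3.6.** *If $\lambda$, $Q$ and $R$ vanish and $a$ takes both signs, then $p_v=0$. If also $0<f<f_M$ at both ends of the interval, then $p_f$, $\omega_M$ and $\omega_0$ vanish.*

*Proof.* By (12), $p_v$ is zero or has a constant sign. By (13), $p_va\ge0$. So $p_v=0$, and then (13) gives $p_f=0$ a.e. The measures have disjoint supports and no mass at the ends, so they vanish by (12). □

**Lemma 3.7.** *If $\lambda\ge0$ and $Q>0$ on an open interval, then the trajectory is alternating there, and $p_f\neq0$ inside each ramp.*

*Proof.* Let $a(t)=0$. If $f(t)$ were on a bound, then $v(t)\in\{0,v_M\}$, and the trajectory would be constant before $t$. Then (13) would give $Q=0$. So $p_f$ is continuous near $t$, and $p_f(t)\ne0$ by (13). Thus $t$ is inside a ramp, and $\dot a(t)=g\ne0$. The zeros of $a$ are therefore simple.

Where $0<f<f_M$, the function $p_f$ is $C^1$. At one of its zeros, (12) and (13) give
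$$a\,\dot p_f=Q+\lambda\big(a\eta'(a)-\eta(a)\big)>0,$$
because $\eta$ is convex and $\eta(0)=0$. So on each component of $\{a>0,\ f<f_M\}$, $p_f$ has at most one zero, where it passes from negative to positive. There the force cannot fall and then rise. In particular, it cannot leave $f_M$ and return to it while $a>0$.

A component of $\{a>0\}$ thus consists of at most a rise, a plateau and a fall, in this order. The case $a<0$ is symmetric. □

Along an alternating trajectory, any solution of (12)–(13) has $p_f=0$ at both ends of each complete ramp. Off the force bounds, this follows from continuity. At a junction on $f=f_M$ we have $p_f(t_-)\le0\le p_f(t_+)$, while (12) allows only downward jumps. The case $f=0$ is symmetric.

On a ramp, the homogeneous version of (12) is $\dot p_v=\phi'p_v$, $\dot p_f=-p_v$. For its solutions, $p_f$ is constant or strictly monotone. So, for frozen data, the two boundary conditions determine $p_f$, linearly in $\pi$. At the zero $t_*$ of $a$, condition (13) becomes a linear equation on $\pi$ that depends only on the ramp:
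$$Q(t_*)+g\,p_f(t_*)=0. \tag{14}$$

**Lemma 3.8.** *Fix a strict price.*

(i) *The vector $\pi^*$ satisfies* (14) *on both ramps of every optimal cycle.*

(ii) *Optimal cycles with the same largest speed have the same fall. Those with the same smallest speed have the same rise.*

(iii) *If $\pi$ satisfies* (14) *on a rise of a pattern and on the next fall, then $\pi$ is a multiple of $\pi^*$.*

*Proof.* (i) Every closed trajectory has $\oint L\,dt\ge0$. So three periods of an optimal cycle, starting at its smallest speed, minimize $\int L\,dt$ with fixed end points and free duration. The maximum principle gives (12)–(13) with data $\lambda\pi^*$, and $\lambda>0$ by Lemma 3.6.

(ii) The two ranges are nested, so the two falls are nested arcs of one orbit. On the smaller fall, let $d$ be the $p_f$ of the larger minus the $p_f$ of the smaller, both for the data $\pi^*$. Then $d$ is constant or strictly monotone. It vanishes at $t_*$ by (14), and it is nonnegative at both ends. Hence $d=0$. By Lemma 3.7, $p_f$ has no zero inside the larger fall, so the falls coincide. Rises are treated in the same way.

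(iii) By (i), we may subtract a multiple of $\pi^*$ and assume $\lambda=0$. On each ramp we then have $p_f=p_0\psi$, where $\ddot\psi-\phi'\dot\psi=-1$ and $\psi=0$ at the ends. So $\psi>0$ inside. Let $x<y$ be the speeds at the two zeros of $a$. The equations (14) read
$$-p_0x-k+g_Mp_0\psi_1=0,\qquad -p_0y-k+g_mp_0\psi_2=0,$$
with $\psi_1,\psi_2>0$. Subtracting gives $p_0(y-x+g_M\psi_1-g_m\psi_2)=0$. Hence $p_0=k=0$. □

### 3.5 The optimal patterns

*Proof of Theorem 3.1(iii).* Let $\nu$ be optimal for a strict price. Then $\tilde\nu$ is optimal, so $\xi=0$ and $\tilde m$ is carried by the set $\mathcal C$ of optimal cycles. This set is compact by Lemma 3.5.

Since $\xi=0$, we have $\int\Theta\,d\tilde m=1$. Compare this with (11) for $\Phi=1$, noting that $1/\alpha$ is strictly decreasing. We find that $\nu\{a(0)=0\}=0$, and that both inequalities in (10) are equalities for a.e. $(v,\alpha)$.

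The first equality says that almost every stroke is a fastest one. By Lemma A.1(ii), the second gives equality in (9) for a dense set of *unsaturated* pairs $(X,Y)$, that is, pairs whose fastest stroke of the given sign avoids the force bounds. Letting $X_j\uparrow X$ and $Y_j\downarrow Y$ extends the equality to all unsaturated pairs.

Let $(x,y)$ be a range in the support of $m^+$, with $0<x<y<v_M$. If it is unsaturated, taking differences in (9) shows that $m^+$ and $\tilde m$ agree on nearby ranges. So $(x,y)\in\mathcal C$.

Otherwise, let $\hat y\le y$ be the first value for which $(x,\hat y)$ is saturated. For $Y\in(x,\hat y)$ and small $\varepsilon$, the measures $m^+$ and $\tilde m$ give the same positive mass to
$$\{(x',y'):\ x-\varepsilon\le x'<x+\varepsilon,\ y'>Y\}.$$
By compactness, $\mathcal C$ contains a pair $(x,y')$ with $y'\ge\hat y$.

In both cases, the initial half ramp of the stroke is the corresponding half ramp of an optimal cycle with smallest speed $x$. The same argument applies to final half ramps and to decelerating strokes.

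The durations of the strokes are therefore bounded below. Since $\{a=0\}$ is null, they follow one another without gaps. If two consecutive strokes had the same sign, $\mathcal C$ would contain two pairs $(x,u)$ and $(u,y)$. Now
$$\oint_{\Gamma}L\,dt=\int\Big(\frac q{A^+}+\frac{q-\eta(-A^-)}{A^-}\Big)dv ,$$
and the integrand is strictly decreasing in $A^\pm$. The profiles of $\Gamma(x,y)$ dominate those of the two smaller cycles, strictly near $u$. So its cost would be negative, which is impossible.

The strokes thus alternate. By Lemma 3.8(ii), the two half ramps at each extreme speed form the ramp of an optimal cycle. So $\nu$ is carried by patterns.

Finally, suppose that a ramp of a pattern ends off the force bounds. An optimal cycle having this ramp switches at the same point. Its next ramp lies on the same orbit as that of the pattern, and equals it by Lemma 3.8(ii). Induction in both directions of time gives the remaining assertions. □

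### 3.6 The arcs of a long race

**Lemma 3.9.** *Let $(z_n,e_n)$ be optimal races with $T_n\to\infty$, and let $z_n(t_n+\cdot)$ converge to a pattern of a strict price. Let $(-r,r)$ contain a rise of this pattern and the next fall. Let $J_n\supset[t_n-r,t_n+r]$ be compact intervals on which $e_n>0$, with $0<f_n<f_M$ at both ends. For any multipliers on $J_n$, set*
$$\pi_n=\big(\lambda(t_n),\ p_0,\ H+\lambda(t_n)\sigma(e_n(t_n))\big).$$
*Then $\lambda(t_n)>0$ for large $n$, and $\pi_n/\lambda(t_n)\to\pi^*$.*

*Proof.* By Lemma 3.6, $\pi_n\ne0$ for large $n$. Normalize so that $|\pi_n|+|p_v(t_n)|=1$, and work on $[t_n-r,t_n+r]$. There $\lambda$, $Q$ and $R$ differ by $O(1/T_n)$ from their values for the frozen data $\pi_n$.

By (12), $p_v$ is bounded and uniformly Lipschitz. By (13), $p_f$ is bounded. The supports of $\omega_M$ and $\omega_0$ are a fixed time apart, so (12) bounds both measures in the interior of the interval.

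Along a subsequence, after translation, $\pi_n\to\pi$, the functions $p_v$ converge uniformly, and the functions $p_f$ converge in $L^1$. The controls and the measures converge weakly. The limit solves (12)–(13) along the pattern with frozen data $\pi$.

Lemma 3.6 and the normalization exclude $\pi=0$. By Lemma 3.8(iii), $\pi=\lambda\pi^*$ with $\lambda\neq0$. At a zero of $a$, (13) gives $\lambda q\ge0$, so $\lambda>0$. This applies to every subsequence. □

*Proof of Theorem 3.2(iii).* The prices at the points of a compact subset of $\mathcal O$ form a compact set, on which $\kappa\ge\kappa_0>0$. By part (ii) and Theorem 3.1(iii), $\nu_s$ is carried by patterns of these prices.

Every point in the support of $ds\,\nu_s$ is a limit of points in the supports of the approximating laws. So, for a dense set of $s\in(s_1,s_2)$, there are times $t_n=sT_n+o(T_n)$ such that $z_n(t_n+\cdot)$ converges to such a pattern. After a bounded shift, $0<f_n(t_n)<f_M$. Call these *good times*.

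Apply Lemma 3.9 at a good time, and normalize $\lambda(t_n)=1$. On $J_n$,
$$Q/\lambda=P(v)-\sigma(e_n)-(p_0v+H)/\lambda .$$
For $|t-t_n|\le\varepsilon T_n$, both $\lambda$ and $\sigma(e_n)$ vary by $O(\varepsilon)$. Hence
$$Q/\lambda=q(v)+O(\varepsilon)+o(1),$$
whatever the speed $v(t)$ may be. Fix a small $\varepsilon$, depending only on the data and on the compact set of prices. If $J_n\subset[t_n-\varepsilon T_n,t_n+\varepsilon T_n]$ and $n$ is large, then on $J_n$ we have $1/2\le\lambda\le2$ and $Q\ge\kappa_0/4$, and $R$ is bounded. By Lemma 3.7, the race is alternating inside $J_n$.

Next we bound the durations. A ramp lasts at most $f_M/\min(g_M,-g_m)$. On a complete ramp, $\dot p_f$ vanishes somewhere, and there $p_v=\lambda\eta'(a)$. By (12), $p_v$ and $\dot p_f$ are then uniformly bounded on the ramp. Since $|g\,p_f(t_*)|=Q(t_*)\ge\kappa_0/4$, both halves of the ramp last at least some $\delta>0$.

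In particular, $|a|$ is bounded below at the beginning of the ramp. On the preceding plateau, $|a|$ decreases and $\int|a|\,dt\le v_M$. So that plateau has bounded duration.

Finally, choose good times $t_n^1<\dots<t_n^j$ whose rescaled limits divide $[s_1,s_2]$ into intervals of positive length less than $\varepsilon/2$. Apply the above on the overlapping intervals $[t_n^{i-1},t_n^{i+1}]$. Here $t_n^0\le t_n^1-r$ and $t_n^{j+1}\ge t_n^j+r$ are arbitrary times of $I_n$ at which $e_n>0$ and $0<f_n<f_M$. The conclusions are uniform in these two times, because Lemma 3.9 allows any sequence $J_n$.

Before the infimum of the admissible times $t_n^0$, and after the supremum of the times $t_n^{j+1}$, the force stays on a bound. This adds at most one plateau at each end. The lower bound on complete ramps makes the number of arcs finite. □

### 3.7 When oscillations are better than constant speed

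*Proof of Theorem 3.3.* (i) Fix $w\in(0,v_M)$ and $0<\delta<\min(g_M,-g_m)$. For small $\varepsilon$, the speed $v=w+\delta\varepsilon^2\sin(t/\varepsilon)$ defines a trajectory. It satisfies
$$\langle P\rangle=P(w)+O(\varepsilon^4),\qquad \langle\eta\rangle\ge\tfrac13\eta(-\delta\varepsilon/2).$$
Hence $\Pi(w)<P(w)$.

Now let $\phi=v/\tau$ and $\Pi(w)>0$, and suppose that a price at $w$ is not strict. By what precedes, $q$ can vanish only at $0$ or $v_M$. If $q(0)=0$, then $h=0$ and $\mu\le0$, which contradicts $\Pi(w)>0$. So $q(v_M)=0$, and $q$ is strictly convex and decreasing on $[0,v_M]$.

Since $w<v_M$, Theorem 3.1(ii) provides an optimal cycle, of period $\Theta$. A translation $(v,f)\mapsto(v+\tau d,f+d)$ with $d>0$ preserves $a$ and lowers $q$. So the cycle reaches $f_M$, say at time $0$.

Let $v_1$ start from $v_M$, with the force of the cycle on $[0,\Theta]$ and the force $f_M$ afterwards. Put $u=v_M-v_1$. By linearity, the speed $v$ of the cycle satisfies
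$$v_M-v(t)=\sum_{j\ge0}u(t+j\Theta),\qquad0\le t\le\Theta .$$
The terms with $j\ge1$ are positive and decreasing in $t$. So $\dot v\ge\dot v_1$, and $\eta(\dot v)\le\eta(\dot v_1)$. Moreover, $u\mapsto q(v_M-u)$ is strictly convex and vanishes at $0$, so it is strictly superadditive. Therefore
$$\int_0^\infty L(v_1,\dot v_1)\,dt<\int_0^\Theta L(v,\dot v)\,dt=0 .$$
Repeat the same pulse with a period tending to infinity. Since $u$ decays exponentially, the cost per period tends to the left-hand side. This contradicts $\langle L\rangle\ge0$.

(ii) Let $S^*=\sup S$, which is nonnegative since $S(0_+)=0$. By (2), $S^*>0$ if and only if
$$c>c_\beta:=2C^{2-\beta}\tau^{3-\beta}\inf_{\ell>0}\frac{\int_0^\ell(r^2-\tanh^2r)\,dr}{\int_0^\ell\tanh^\beta r\,dr}.$$
With $u=\tanh r$, we have $r^2-u^2=\sum_{j\ge2}b_ju^{2j}$, where $b_2=2/3$ and all $b_j>0$. This gives the stated values of $c_\beta$.

The same expansion shows that $u^{1-\beta}\,dG/du$ is strictly concave in $\log u$. So $G$ increases on at most one interval. Also $G(0)=0$ and $G\to-\infty$. If $S^*>0$, it is attained, and $G-S^*$ is successively negative, positive and negative. A maximizer of $S$ is a local maximizer of $\int_0^\ell(G-S^*)\,dr$. It is thus the second zero of $G-S^*$, and it is unique.

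Let $\nu$ be any stationary strategy. Translate it by $(\tau d,d)$ with $d>C\tau$, and apply Theorem 3.1(i) with $f_M$ replaced by $f_M+2d$. The resulting cycles have speeds in $[\tau d,v_M+\tau d]$. They satisfy $|a|\le C\tau$, because $\dot a=g-a/\tau$. So they avoid the new force bounds and are triangular.

The variance of a mixture is the mean of the variances plus the variance of the means. Hence the saving of $\nu$ is at most $S^*$. This proves (7), and it proves $\Pi=P$ when $c\le c_\beta$. If $S^*>0$ and the saving equals $S^*$, the mixture is a single triangular cycle with $\ell=\ell^*$.

Let $w$ satisfy (1) strictly for $\ell^*$. By section 2.2, equality holds in (7) near $w$. So the price at $w$ is unique, with
$$q(v)=(v-w)^2/\tau+S^*, \tag{15}$$
and it is strict. An optimal cycle has mean speed $w$ and saving $S^*$. It thus has the same law of $v$ as the triangular cycle, hence the same range, and the two coincide. Theorem 3.1(iii) gives the uniqueness of the strategy. □

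### 3.8 Uniform convergence to the periodic pattern

*Proof of Theorem 3.4.* a) By the definition of $W=W(E)$, for every $u$,
$$u^2/\tau-S^*-\Sigma(E)=\big[2W(u-v_0)+(u-W)^2\big]/\tau .$$
With (7), every admissible pair for (5) therefore satisfies
$$\int_0^1\Big(w-v_0+\frac{(w-W(E))^2}{2W(E)}\Big)ds\le\int_{E(1)}^{E^0}\frac{\tau\,dE}{2W}\le\int_0^{E^0}\frac{\tau\,dE}{2W}.$$
For the feedback $w=W(E)$, the choice of $v_0$ makes $E$ reach $0$ exactly at $s=1$, and both inequalities are equalities. So this is the unique solution. Theorem 3.2(iii), with $s_1=0$ and $s_2=1$, proves (i).

b) Let $T_n\to\infty$, $t_n/T_n\to s\in(0,1)$ and $z_n(t_n+\cdot)\to z$. Use the price (15) with $w=w(s)$. Let $\Gamma=\Gamma(x^*,y^*)$ be its optimal cycle, of period $\Theta=4\tau\ell^*$. By compactness, it suffices to show that $z$ is a time shift of $\Gamma$.

By Theorem 3.2(iii), $z$ is an alternating succession of fastest strokes. Its extreme speeds lie in a compact subset of $(0,v_M)$, and consecutive ones differ by at least a fixed amount. We claim that, for any two zeros $t'<t''$ of its acceleration,
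$$\int_{t'}^{t''}L\,dt\ \le\ \text{the integral of $L$ on the fastest stroke from $v(t')$ to $v(t'')$}. \tag{16}$$
The right-hand side is $0$ if the two speeds are equal.

c) Suppose that (16) fails by $\delta_0>0$. Replace the corresponding piece of $z_n$ by the fastest stroke between its end speeds. This reduces the duration and the distance by a vector $\Delta_n\in\mathbb R^2$, with $|\Delta_n|\le K$. We restore both quantities elsewhere.

For a.e. $s'$, the strategy $\nu_{s'}$ is the triangular cycle of mean speed $w(s')$. Letting $s'\downarrow s$, a diagonal argument gives times $\hat t_n$ with
$$\hat t_n-t_n\to+\infty,\qquad \hat t_n-t_n=o(T_n),\qquad z_n(\hat t_n+\cdot)\to\Gamma .$$
Fix $N$, and take near $\hat t_n$ the piece between two minima of the speed that are $N$ oscillations apart. Its duration, distance and integral of $L$ tend to $N\Theta$, $N\Theta w$ and $0$. Its end speeds tend to $x^*$.

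For $u\in\mathbb R^2$ with $|u|\le K+1$, let $\Gamma_u$ be the triangular cycle whose $N$ periods have duration and distance $(N\Theta,N\Theta w)+u$. Its parameters are within $O(1/N)$ of those of $\Gamma$, so it is admissible for large $N$. The mean of $L$ is smooth in these parameters and has its minimum $0$ at $\Gamma$. So these $N$ periods cost $O(1/N)$.

Replace the second piece by $N$ periods of $\Gamma_u$, joined to the race by two fastest strokes. The total duration and distance are restored when
$$u=\Delta_n+r_n(u),$$
where $r_n$ accounts for the joining strokes and for the errors in the above limits. By Lemma A.1(iii), $r_n$ is continuous, and it is uniformly small when $N$ and then $n$ are large. Brouwer's theorem gives a solution $u$. For a large fixed $N$ and all large $n$, the new race has the same duration and distance, and $\int L\,dt$ is smaller by at least $\delta_0/2$. The same is then true of $\int(P-\eta)\,dt$.

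The two trajectories agree outside an interval of length $o(T_n)$. Inside it, the part between the two replacements is only shifted by a bounded time, so the running integrals of $P-\eta$ differ by $O(1)$. By (4) and Gronwall's lemma, the energies differ by $O(1)$. They stay positive there, since $E(s)>0$, and the integrals of $\sigma(e)$ differ by $o(1)$.

The new race thus leaves this interval with strictly more energy. By comparison, its energy stays positive up to $T_n$. We may then slightly truncate one minimum of the force in $\Gamma_u$, keeping all constraints. This strictly increases the distance, a contradiction. So (16) holds.

d) Let $\chi(v,a)\ge0$ be Lipschitz and vanish near $\Gamma$. For small $\varepsilon'>0$, the function $\Phi=L-\varepsilon'\chi$ is allowed in (11) and is positive on $\{a=0\}$, because $q\ge S^*$. Its mean on every cycle is nonnegative. Indeed, $\chi=0$ on cycles close to $\Gamma$, and on the others $\langle L\rangle$ has a positive lower bound by Lemma 3.5. Hence every closed trajectory satisfies
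$$\varepsilon'\oint\chi\,dt\le\oint L\,dt .$$

Close the restriction of $z$ to $[t',t'']$ by a fastest stroke. By (16), $\varepsilon'\int_{t'}^{t''}\chi\,dt$ is at most the cost of one period of the cycle between the speeds $v(t')$ and $v(t'')$. This cost is bounded, and it tends to $0$ with $|v(t')-v(t'')|$.

So $\int_{\mathbb R}\chi\,dt<\infty$ along $z$, for every such $\chi$. Since $z$ is Lipschitz, it approaches $\Gamma$ as $t\to\pm\infty$, and its minima of speed tend to $x^*$. Let $t'\to-\infty$ and $t''\to+\infty$ along these minima. We obtain $\int_{\mathbb R}\chi\,dt=0$. Thus $z$ lies on $\Gamma$, and since it is made of fastest strokes, it is a time shift of $\Gamma$. □

## 4 Conclusion

In the model of [2], with linear drag and quadratic recreation, no constant speed in $(0,v_M)$ is optimal in the long run, however small the recreation coefficient. On the parts of a long race covered by Theorem 3.2, the force rises and falls at its maximal rates and pauses only at its bounds. When the force bounds are not reached, the limiting oscillation is unique, its period is given by (3), and its benefit is that of an additional oxygen uptake $S^*$.

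Three questions remain. First, when the force reaches $f_M$, as in the 800 m simulation of [2], we have proved the alternation and the reduction to optimal cycles, but not the uniqueness of the optimal cycle. A pattern might then pass from one optimal cycle to another on a plateau. If the force stays positive, this is now a question about the explicit formulas of section 2.3. Second, we give no numerical bound on how long the race must be. Third, we do not describe the arcs that follow the exhaustion of the reserve.

## A Fastest strokes

On an accelerating ($+$) or decelerating ($-$) stroke, $\alpha=|a|$ satisfies
$$\frac{d\alpha}{dv}=\frac g\alpha\mp\phi'(v). \tag{17}$$
Ignore the force bounds for the moment. The orbit of $g=g_M$ through $(x,\phi(x))$ meets $a=0$ only there, because $\dot a=g-\phi'(v)a$. Its two branches give positive solutions $U_x^\pm(v)$ of (17) for $v>x$. Likewise, the orbit of $g=g_m$ through $(y,\phi(y))$ gives $V_y^\pm(v)$ for $v<y$.

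These functions are continuous in all their arguments. Since distinct orbits do not meet, $U_x^\pm$ is strictly decreasing in $x$ and $V_y^\pm$ is strictly increasing in $y$. On $(x,y)$, set
$$A^+=\min\{U_x^+,\,V_y^+,\,f_M-\phi\},\qquad A^-=\min\{U_x^-,\,V_y^-,\,\phi\}.$$

By (17), the graphs of $U_x^\pm$ and $V_y^\pm$ cross exactly once, transversally, at a point that we call the *corner* of $(x,y)$. The force is monotone along each graph. So $A^\pm$ are the profiles of the strokes described in section 3.1, and
$$\Theta(x,y)=\int_x^y\Big(\frac1{A^+}+\frac1{A^-}\Big)dv .$$
A pair is unsaturated when the force at its corner has not reached the relevant bound. This condition is open, and it is preserved when $(x,y)$ shrinks.

**Lemma A.1.** (i) *Every stroke of range $(x,y)$ has $|a|\le A^\pm(v;x,y)$.*

(ii) *For $\alpha>0$, the set $\{(x,y):A^\pm(v;x,y)>\alpha\}$ is empty, unless $(v,\alpha)$ is the corner of an unsaturated pair $(X,Y)$. In that case it is $\{x<X,\ y>Y\}$. The map from unsaturated pairs to their corners is a homeomorphism between open sets.*

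(iii) *Fastest strokes and their durations depend continuously on $(x,y)$, for $0<x<y<v_M$. The durations tend to $0$ with $y-x$, uniformly for speeds in compact subsets of $(0,v_M)$. We have $\Theta=\infty$ if $x=0$ or $y=v_M$, and $\Theta\to\infty$ when $(x,y)$ tends to such a pair with $x<y$.*

*Proof.* (i) Suppose that $|a|>U_x^\pm$ at some speed. Then $|a|>U_{x'}^\pm$ there for some $x'<x$. By comparison in (17), this inequality persists at all lower speeds of the stroke. This contradicts $a\to0$ as $v\downarrow x$. The bound by $V_y^\pm$ is symmetric, and the third bound is the force constraint.

(ii) By monotonicity, $U_x^\pm(v)>\alpha$ means $x<X$, where $U_X^\pm(v)=\alpha$. If there is no such $X$, the inequality never holds. The same applies to $V_y^\pm$. Continuity in both directions follows from strict monotonicity and transversality.

(iii) The switching points depend continuously on $(x,y)$. A short stroke has no plateau and satisfies $\dot a=g+o(1)$, so it lasts $O(\sqrt{y-x})$. The last assertions follow from $A^-\le\phi$, $A^+\le f_M-\phi$ and Fatou's lemma. □

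## B Averaging

*Proof of Theorem 3.2(i) and (ii).* a) Let $D(T)$ be the optimal distance. We first show that $\liminf D(T)/T$ is at least the value of (5).

Let $(E,w)$ be admissible. On the set $\{\Pi(w)>0\}$, replace $w$ by $(1-\varepsilon)w$. This strictly lowers $\Pi(w)$, by convexity and $\Pi(0)=0$. As long as this set has measure zero, $E$ does not decrease. Afterwards the new energy is strictly larger than the old one. So, up to an arbitrarily small loss, we may assume that $\min E>0$. By continuity of $\Pi$, we may then assume that $w$ is a step function with values in $(0,v_M)$.

On each step, run the one or two strategies of Theorem 3.1(ii) for the corresponding fractions of time. The constant speeds $0$ and $v_M$, if they occur, are replaced by nearby interior speeds. Join the pieces by fastest strokes, starting from $v=f=0$. The joining times are bounded independently of $T$.

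By (4) and Gronwall's lemma, $e(T\cdot)/T$ is as close to $E$ as we wish for large $T$. So the race is admissible, and its mean speed is as close to $\int w$ as we wish.

b) Extend $z_n$ by constants outside $[0,T_n]$. The shifted curves lie in a fixed compact set of Lipschitz functions. Along a subsequence, the laws in (ii) converge to a measure $ds\,\nu_s$, and $e_n(T_n\cdot)/T_n$ converges uniformly to some $E\ge0$.

For a.e. $s$, $\nu_s$ is carried by trajectories. It is stationary, because a fixed time shift changes $s$ by $O(1/T_n)$. Put $w(s)=\langle v\rangle_{\nu_s}$ and $\Lambda(s)=\langle P-\eta\rangle_{\nu_s}$. Then
$$D(T_n)/T_n\to\int_0^1w\,ds,\qquad E'=\Sigma(E)-\Lambda,\qquad \Lambda\ge\Pi(w).$$

Let $\tilde w(s)=\max\{u:\Pi(u)\le\Lambda(s)\}$, so that $\tilde w\ge w$. By comparison, the energy associated with $\tilde w$ in (5) is at least $E$. So $\tilde w$ is admissible. By a), $\tilde w=w$ a.e., and this control is optimal.

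Where $w<v_M$, the continuity of $\Pi$ then gives $\Lambda=\Pi(w)$. Where $w=v_M$, the strategy $\nu_s$ is the constant speed $v_M$, and the same equality holds. □

## References

[1] A. Aftalion. How to run 100 meters. *SIAM J. Appl. Math.*, 77(4):1320–1334, 2017.

[2] A. Aftalion and J.F. Bonnans. Optimization of running strategies based on anaerobic energy and variations of velocity. Inria Research Report 8344, 2013; *SIAM J. Appl. Math.*, 74(5):1615–1636, 2014. Section numbers and numerical values refer to the report.

[3] A. Aftalion and E. Trélat. Pace and motor control optimization for a runner. arXiv:2005.09882, 2020.

[4] G. Alberti and S. Müller. A new approach to variational problems with multiple scales. *Comm. Pure Appl. Math.*, 54(7):761–825, 2001.

[5] Z. Artstein and I. Bright. Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control Optim.*, 48:4963–4986, 2010.

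[6] B. Bojanov and N. Naidenov. An extension of the Landau–Kolmogorov inequality. Solution of a problem of Erdős. *J. Anal. Math.*, 78:263–280, 1999.

[7] I. Bright. Planar infinite-horizon optimal control problems with weighted average cost and averaged constraints, applied to Cheeger sets. arXiv:1311.0328, 2013.

[8] V. Gaitsgory and S. Rossomakhine. Averaging and linear programming in some singularly perturbed problems of optimal control. arXiv:1309.3734, 2013.

[9] E.G. Gilbert. Vehicle cruise: improved fuel economy by periodic control. *Automatica*, 12(2):159–166, 1976.

[10] J.B. Keller. Optimal velocity in a race. *Amer. Math. Monthly*, 81:474–480, 1974.

[11] A. Leizarowitz and V.J. Mizel. One dimensional infinite-horizon variational problems arising in continuum mechanics. *Arch. Rational Mech. Anal.*, 106(2):161–194, 1989.

[12] I. Rychlik. On the "narrow-band" approximation for expected fatigue damage. *Probabilistic Engineering Mechanics*, 8(1):1–4, 1993.

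[13] E. Trélat. Linear turnpike theorem. arXiv:2010.13605, 2020.

[14] R. Vinter. *Optimal Control*. Birkhäuser, Boston, 2000.

[15] C.A. Whitehair, M.A.K. Denlinger, and H.K. Fathy. Pulse-and-glide driving with drivability constraints: a Pontryagin approach. arXiv:2012.11435, 2020.
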